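# A Short Proof of Last-Iterate Convergence for Generalized Frank-Wolfe in Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Chen and Mazumdar that generalized Frank-Wolfe, run with randomly perturbed directions, solves monotone variational inequalities at the last-iterate rate $\tilde{\mathcal O}(T^{-1/2})$. Their argument differentiates a regularized gap function and shows that its gradient is Lipschitz. Ours compares two values of that function directly, using the quadratic growth of a strongly convex function at its minimizer. It gives the full theorem, for both stepsize rules, with a smaller constant and fewer hypotheses on the regularizer. The same comparison recovers their $\tilde{\mathcal O}(T^{-1/6})$ rate under noisy operator evaluations, without assuming that the operator is differentiable.

## 1 Introduction

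Given a compact convex set $\mathcal X\subseteq\mathbb R^d$ and a monotone operator $F:\mathcal X\to\mathbb R^d$, the monotone variational inequality (MVI) problem asks for a point of $\mathcal X$ at which the gap

$$G(x)=\max_{u\in\mathcal X}\,(x-u)^\top F(x)$$

vanishes. Convex minimization and equilibrium computation in zero-sum games are the standard instances.

The generalized Frank-Wolfe (FW) algorithm repeatedly moves toward the minimizer of a regularized linear model. The main result of Chen and Mazumdar [1, Theorem 4.1] is that, with suitable tuning, the expected gap of its last iterate is $\tilde{\mathcal O}(T^{-1/2})$, even when the direction is sampled with zero-mean error. Their proof rests on a smoothness analysis of a Lyapunov function. In this paper, we show that this analysis can be omitted.

### 1.1 Related Literature

The only earlier proof of the full theorem that we know of is the original one. We describe it first, and then the sources of the ideas we use.

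**The Original Analysis.** The argument in [1] has five stages.

1. A boundary condition on the regularizer places the FW direction in the interior of $\mathcal X$.
2. The resulting stationarity equation shows that the direction is Lipschitz in the iterate.
3. Danskin's theorem gives the gradient of the regularized gap.
4. This gradient is shown to be Lipschitz.
5. The descent lemma and the positive semidefiniteness of the Jacobian of $F$ give a one-step recursion.

We keep the Lyapunov function of [1] and the plan of deriving a one-step recursion.

**Frank-Wolfe Methods.** Unregularized FW for variational inequalities and saddle-point problems is studied in [4, 5, 6, 8]. The argument closest to ours is that of Hough [8, Theorems 13 and 14], who obtains rates on strongly convex sets. He uses the collinearity of the old iterate, the new iterate, and the FW point to apply monotonicity directly to consecutive iterates. Our inequality (4) is this observation. His rates concern an algorithm without regularization or noise. With noise the three points are no longer collinear, and we apply the observation to the conditional mean of the next iterate.

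**Gap Functions and Smoothed Fictitious Play.** Regularized gap functions are classical [3], and have been used for descent with nonsmooth monotone operators [12]. Related Lyapunov functions govern smoothed fictitious play [2, 7, 13]. The first bound in our Lemma 3.1 is a form of the standard fact that the conjugate of a strongly convex function is smooth (see, e.g., [11]). Zhao and Zhu [13] use that fact to obtain a local rate for logistic fictitious play in matrix games. We prove the inequality we need from the definitions.

**Stochastic Monotone Variational Inequalities.** The algorithm in Section 5 is from [1], and its estimator comes from stochastic FW for optimization [10]. More recent last-iterate guarantees for other stochastic algorithms appear in [9, 14]. We do not attempt to improve the known rates.

### 1.2 Our Contributions

We replace the five stages above by one comparison inequality (Section 3) and one three-term identity (Section 6). Each term of the identity is bounded by a single hypothesis on $F$. Neither the Lyapunov function nor the regularizer is differentiated. The Jacobian of $F$ appears once, in a Taylor remainder that vanishes when there is no noise.

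Our argument also establishes the bound for $\alpha_t=1/(t+1)$ exactly as stated in [1]. The calculation in [1, Appendix B.2] evaluates $\prod_{j=1}^{t-1}j/(j+1)=1/t$ as $1/(t+1)$. It also bounds $\sum_{k=1}^t1/k$ by $\log(t+1)$, which is smaller than that sum. These slips affect the explicit bound but not the rate. Our recursion has an extra factor $1/(1+\alpha_t)$ in its error term, which restores the stated bound.

## 2 Problem Formulation

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathcal X$ is nonempty, compact, and convex. The operator $F:\mathcal X\to\mathbb R^d$ is continuous and monotone:

$$(F(x)-F(x'))^\top(x-x')\ge0,\qquad\forall x,x'\in\mathcal X.$$

We fix a parameter $\tau>0$ and a regularizer $f$ satisfying the following condition.

**Condition 2.1.** The function $f:\mathcal X\to[0,\infty)$ is continuous and $\sigma_f$-strongly convex, where $\sigma_f>0$.

In [1], $f$ must also be differentiable, with a gradient that blows up at the boundary of $\mathcal X$. We need neither property.

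Set $\mu=\tau\sigma_f$, $D=\max_{x\in\mathcal X}\|x\|$, $\bar F=\max_{x\in\mathcal X}\|F(x)\|$, and $\bar f=\max_{x\in\mathcal X}f(x)$. Define the regularized oracle and the regularized gap by

$$S(y)=\arg\min_{u\in\mathcal X}\{u^\top y+\tau f(u)\},\qquad V(x)=\max_{u\in\mathcal X}\{(x-u)^\top F(x)-\tau f(u)\}.$$

The maximum defining $V(x)$ is attained at $S(F(x))$. Since $0\le f\le\bar f$,

$$G(x)-\tau\bar f\le V(x)\le 2D\bar F,\qquad\forall x\in\mathcal X.\tag{1}$$

Strong convexity enters only through quadratic growth: if $s=S(y)$, then

$$u^\top y+\tau f(u)\ \ge\ s^\top y+\tau f(s)+\frac\mu2\|u-s\|^2,\qquad\forall u\in\mathcal X.\tag{2}$$

To see this, write $\psi(u)$ for the left-hand side. For $\theta\in(0,1)$, minimality and strong convexity give

$$0\le\psi(s+\theta(u-s))-\psi(s)\le\theta(\psi(u)-\psi(s))-\frac\mu2\theta(1-\theta)\|u-s\|^2.$$

Now divide by $\theta$ and let $\theta\downarrow0$.

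## 3 Warm-Up: Exact Frank-Wolfe Directions

Fix $x\in\mathcal X$ and $\alpha\in(0,1]$. Let $s=S(F(x))$, and let $m=(1-\alpha)x+\alpha s$ be the result of a noiseless step. Then

$$m-s=(1-\alpha)(x-s)=-\frac{1-\alpha}{\alpha}(m-x).$$

The first equality together with $f\ge0$, and the second together with monotonicity, give

$$(m-s)^\top F(x)-\tau f(s)\le(1-\alpha)V(x),\tag{3}$$

$$(m-s)^\top(F(m)-F(x))\le0.\tag{4}$$

If $s$ also attained the maximum defining $V(m)$, adding these would give $V(m)\le(1-\alpha)V(x)$. The next lemma accounts for the change of maximizer.

**Lemma 3.1.** *Let $x,x^+\in\mathcal X$, $s=S(F(x))$, and $\Delta=F(x^+)-F(x)$. Define $r$ by*

$$V(x^+)=(x^+-s)^\top F(x)-\tau f(s)+r.$$

*Then*

$$r\le(x^+-s)^\top\Delta+\frac{\|\Delta\|^2}{2\mu}\qquad\text{and}\qquad r\le2D\|\Delta\|.$$

*Proof.* Let $u$ attain the maximum defining $V(x^+)$, so that $V(x^+)=(x^+-u)^\top F(x)-\tau f(u)+(x^+-u)^\top\Delta$. By (2) with $y=F(x)$,

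$$r\le(x^+-u)^\top\Delta-\frac\mu2\|u-s\|^2.$$

The first bound follows from $(s-u)^\top\Delta\le\frac\mu2\|u-s\|^2+\frac1{2\mu}\|\Delta\|^2$. The second follows from $\|x^+-u\|\le2D$. $\square$

Taking $x^+=m$ and using (3) and (4), we get

$$V(m)\le(1-\alpha)V(x)+\frac{\|F(m)-F(x)\|^2}{2\mu}.$$

For Lipschitz $F$, the last term is $\mathcal O(\alpha^2/\tau)$. This completes the one-step analysis in the noiseless case.

## 4 Generalized Frank-Wolfe for Monotone Variational Inequalities

We now allow a random error $w_t$ in the direction.

---

**Algorithm 1** Generalized Frank-Wolfe [1, Algorithm 2]

**Input:** $x_0\in\mathcal X$ and stepsizes $\alpha_t\in(0,1]$. For $t=0,1,\dots$:

1. $s_t=S(F(x_t))$
2. $x_{t+1}=(1-\alpha_t)x_t+\alpha_t(s_t-w_t)$

---

The assumptions are those of [1]. Let $\mathbb E_t$ denote expectation conditional on $x_0,w_0,\dots,w_{t-1}$.

**Assumption 4.1.** For all $x,x'\in\mathcal X$, we have $\|F(x)-F(x')\|\le L_F\|x-x'\|$.

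**Assumption 4.2.** The Jacobian $J$ of $F$ exists and satisfies $\|J(x)-J(x')\|\le L_J\|x-x'\|$ in operator norm, for all $x,x'\in\mathcal X$.

**Assumption 4.3.** For every $t$, we have $s_t-w_t\in\mathcal X$, $\mathbb E_t[w_t]=0$, and $\mathbb E_t[\|w_t\|^2]\le\sigma_w$.

**Theorem 4.1.** *Let $F$ be monotone, and let Condition 2.1 and Assumptions 4.1–4.3 hold. Then the iterates of Algorithm 1 satisfy, for every $t\ge0$,*

$$\mathbb E[G(x_t)]\le\begin{cases}2D\bar F(1-\alpha)^t+c\alpha+\tau\bar f,&\text{if }\alpha_t\equiv\alpha\in(0,1],\\[6pt]\dfrac{2D\bar F}{t+1}+\dfrac{c\log(t+1)}{t+1}+\tau\bar f,&\text{if }\alpha_t=\dfrac1{t+1},\end{cases}$$

*where*

$$c=(L_F+DL_J)\sigma_w+\frac{2D^2L_F^2}{\mu}+4D^2L_F.$$

*If $w_t\equiv0$, then Assumption 4.2 and the first summand of $c$ can be dropped.*

The proof is in Section 6. Theorem 4.1 of [1] states the same bounds with $c$ replaced by

$$c_1=\Big(L_F+\frac{L_F^2}{2\mu}+DL_J\Big)(\sigma_w+4D^2)=c+\frac{L_F^2\sigma_w}{2\mu}+4D^3L_J\ \ge\ c,$$

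so it follows from ours. Taking $\tau=\Theta(\epsilon)$, and either $\alpha=\Theta(\epsilon^2)$ or $\alpha_t=1/(t+1)$, gives the complexity bound of [1].

**Corollary 4.1.1.** *Algorithm 1 reaches $\mathbb E[G(x_t)]\le\epsilon$ within $\tilde{\mathcal O}(\epsilon^{-2})$ iterations.*

## 5 Generalized Frank-Wolfe for Stochastic Monotone Variational Inequalities

Lemma 3.1 also applies when the operator is observed with an error $z_t$ and the observations are averaged.

---

**Algorithm 2** Stochastic Frank-Wolfe [1, Algorithm 3]

**Input:** $x_0\in\mathcal X$, $y_0\in\mathbb R^d$, and $\alpha,\beta\in(0,1)$. For $t=0,1,\dots$:

1. $y_{t+1}=(1-\beta)y_t+\beta(F(x_t)+z_t)$
2. $s_t=S(y_{t+1})$
3. $x_{t+1}=(1-\alpha)x_t+\alpha s_t$

---

**Assumption 5.1.** Conditional on $z_0,\dots,z_{t-1}$, the vector $z_t$ has mean zero, and $\|z_t\|^2$ has mean at most $\sigma_z$.

**Theorem 5.1.** *Let $F$ be monotone, let Condition 2.1 and Assumptions 4.1 and 5.1 hold, and suppose that $\beta\ge2\alpha$. Put $K=\bar F+2DL_F$ and $b=\|y_0-F(x_0)\|$. Then the iterates of Algorithm 2 satisfy, for every $t\ge0$,*

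$$\mathbb E[G(x_t)]\le\Big(2D\bar F+\frac{Kb}{\mu}\Big)(1-\alpha)^t+\frac K\mu\Big(\frac{2DL_F\alpha}{\beta}+\sqrt{\beta\sigma_z}\Big)+\frac{2D^2L_F^2\alpha}{\mu}+\tau\bar f.$$

The proof is in Appendix A. The choice $\beta=8\alpha^{2/3}/3$ made in [1] satisfies $\beta\ge2\alpha$ and makes the second term $\mathcal O(\alpha^{1/3}/\tau)$. For $t\ge1$, this gives a bound of the form in [1, Theorem 5.1], with different problem-dependent constants and without Assumption 4.2. Taking $\tau=\Theta(\epsilon)$ and $\alpha=\Theta(\epsilon^6)$ yields the same complexity.

**Corollary 5.1.1.** *Algorithm 2 reaches $\mathbb E[G(x_t)]\le\epsilon$ within $\tilde{\mathcal O}(\epsilon^{-6})$ iterations.*

## 6 Proof of Theorem 4.1

### 6.1 The One-Step Recursion

Write $x,s,w,\alpha,x^+$ for $x_t,s_t,w_t,\alpha_t,x_{t+1}$, and let $m,\Delta,r$ be as in Section 3. Since $s-w\in\mathcal X$, the iterates stay in $\mathcal X$ and $\|\Delta\|\le2DL_F\alpha$. Since $x^+=m-\alpha w$, we have $\mathbb E_t[x^+]=m$ and $\mathbb E_t[\|x^+-m\|^2]\le\sigma_w\alpha^2$. Centering at $m$ gives

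$$\begin{aligned}\mathbb E_t[(x^+-s)^\top\Delta]={}&(m-s)^\top(F(m)-F(x))\\&+\mathbb E_t\big[(x^+-m)^\top(F(x^+)-F(m))\big]\\&+(m-s)^\top\mathbb E_t\big[F(x^+)-F(m)-J(m)(x^+-m)\big],\end{aligned}$$

where the inserted term $J(m)(x^+-m)$ has conditional mean zero.

- The first term is nonpositive by (4).
- The second is at most $L_F\sigma_w\alpha^2$ by Assumption 4.1.
- The third is at most $DL_J\sigma_w\alpha^2$, because $\|m-s\|\le2D$ and Assumption 4.2 bounds the Taylor remainder by $\frac{L_J}{2}\|x^+-m\|^2$.

If $w\equiv0$, then $x^+=m$ and only the first term is present, so no Jacobian is needed.

The two bounds of Lemma 3.1 now give

$$\mathbb E_t[r]\le\Big((L_F+DL_J)\sigma_w+\frac{2D^2L_F^2}{\mu}\Big)\alpha^2\qquad\text{and}\qquad\mathbb E_t[r]\le4D^2L_F\alpha.$$

Adding $\alpha$ times the second to the first yields $(1+\alpha)\mathbb E_t[r]\le c\alpha^2$. By the definition of $r$ and (3), we also have $\mathbb E_t[V(x^+)]\le(1-\alpha)V(x)+\mathbb E_t[r]$. Hence $v_t=\mathbb E[V(x_t)]$ satisfies

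$$v_{t+1}\le(1-\alpha_t)v_t+\frac{c\alpha_t^2}{1+\alpha_t}.\tag{5}$$

### 6.2 Solving the Recursion

By (1), we have $v_t\le2D\bar F$ and $\mathbb E[G(x_t)]\le v_t+\tau\bar f$ for all $t$. It remains to bound $v_t$.

**Constant Stepsizes.** Inequality (5) implies $v_{t+1}-c\alpha\le(1-\alpha)(v_t-c\alpha)$. Therefore $v_t\le2D\bar F(1-\alpha)^t+c\alpha$.

**Diminishing Stepsizes.** For $\alpha_t=1/(t+1)$, inequality (5) reads $(t+1)v_{t+1}\le tv_t+c/(t+2)$. Summing gives

$$tv_t\le c\sum_{k=2}^{t+1}\frac1k\le c\log(t+1).$$

Add $v_t\le2D\bar F$ and divide by $t+1$. $\square$

## 7 Conclusion

The last-iterate guarantee for generalized FW needs no smoothness analysis of its Lyapunov function. Monotonicity contracts the gap measured against the current FW point, and quadratic growth limits what can be gained by switching to another point. The noise contributes only a second-order term once the step is centered at its conditional mean. We do not know whether the rate of Theorem 4.1 persists for noisy directions when Assumption 4.2 is removed.

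# Appendix

## A Proof of Theorem 5.1

### A.1 The Estimation Error

Let $e_t=y_{t+1}-F(x_t)$. Then $e_0=(1-\beta)(y_0-F(x_0))+\beta z_0$, and for $t\ge1$,

$$e_t=(1-\beta)\big(e_{t-1}+F(x_{t-1})-F(x_t)\big)+\beta z_t.$$

Unrolling this recursion gives

$$e_t=(1-\beta)^{t+1}(y_0-F(x_0))+\sum_{k=1}^t(1-\beta)^{t-k+1}\big(F(x_{k-1})-F(x_k)\big)+\beta\sum_{k=0}^t(1-\beta)^{t-k}z_k.$$

Each difference $F(x_{k-1})-F(x_k)$ has norm at most $2DL_F\alpha$. The $z_k$ are orthogonal in $L^2$ by Assumption 5.1, so the last term has mean squared norm at most $\beta^2\sigma_z/(1-(1-\beta)^2)\le\beta\sigma_z$. Hence

$$\mathbb E[\|e_t\|]\le(1-\beta)^{t+1}b+\frac{2DL_F\alpha}{\beta}+\sqrt{\beta\sigma_z}.\tag{6}$$

### A.2 The Regularized Gap

Let $x=x_t$, $x^+=x_{t+1}$, $s=S(F(x))$, and $m=(1-\alpha)x+\alpha s$. Apply (2) with $(y,u)=(F(x),s_t)$ and with $(y,u)=(y_{t+1},s)$. Adding the two inequalities gives $\mu\|s_t-s\|^2\le(s-s_t)^\top e_t$, so

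$$\|x^+-m\|=\alpha\|s_t-s\|\le\frac{\alpha\|e_t\|}{\mu}.$$

The map $u\mapsto(u-s)^\top F(u)$ is $K$-Lipschitz on $\mathcal X$. Using Lemma 3.1, then this Lipschitz bound, and then (3) and (4), we obtain

$$\begin{aligned}V(x^+)&\le(x^+-s)^\top F(x^+)-\tau f(s)+\frac{2D^2L_F^2\alpha^2}{\mu}\\&\le(m-s)^\top F(m)-\tau f(s)+\frac{K\alpha\|e_t\|+2D^2L_F^2\alpha^2}{\mu}\\&\le(1-\alpha)V(x)+\frac{K\alpha\|e_t\|+2D^2L_F^2\alpha^2}{\mu}.\end{aligned}$$

Taking expectations and iterating,

$$\mathbb E[V(x_t)]\le(1-\alpha)^tV(x_0)+\frac1\mu\sum_{k=0}^{t-1}\alpha(1-\alpha)^{t-1-k}\big(K\,\mathbb E[\|e_k\|]+2D^2L_F^2\alpha\big).$$

Now insert (6). The weights $\alpha(1-\alpha)^{t-1-k}$ sum to at most one. Since $\beta\ge2\alpha$, we also have

$$\sum_{k=0}^{t-1}\alpha(1-\alpha)^{t-1-k}(1-\beta)^{k+1}\le\alpha(1-\alpha)^t\sum_{j\ge1}\Big(\frac{1-\beta}{1-\alpha}\Big)^j=\frac{\alpha(1-\beta)}{\beta-\alpha}(1-\alpha)^t\le(1-\alpha)^t.$$

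These two estimates and (1) give the stated bound. $\square$
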